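\documentclass{article}
\usepackage[boxed]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\xs}{x^\star}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\core}{core}

\title{Finite-Value Superiorization for Variational Inequality Problems with Logarithmic Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nurminski showed that if a variational inequality operator with a finite sharp penalty is oriented toward the solution outside its $\eps$-neighborhood, then a simple iteration has a limit point in that neighborhood. We show that this orientation alone allows logarithmic complexity, with no monotonicity, continuity or Slater condition and with arbitrary values of the operator near the solution. Let $n$ be the dimension, $R$ the radius of the search region and $\gamma$ the margin of orientation. Our first algorithm is conceptual. For every $\tau>0$, only $O(n^2\log(2R/\min\{\gamma,\tau\}))$ of all its iterates are farther than $\eps+\tau$ from the solution, and its output approaches the $\eps$-neighborhood geometrically. Our second algorithm stops within any fixed factor greater than one of the accuracy $\eps$ after $O(n\log n\,\log(2R/\gamma))$ operator evaluations. For small $\gamma$ this is optimal up to the factor $\log n$, whereas the original iteration can need order $R^2/\gamma^2$ evaluations.
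\end{abstract}

\section*{Introduction}

This paper studies the cost of solving the variational inequality (VI) problem
\begin{equation}\label{vi}
\text{find } \xs\in X \text{ with } F(\xs)(x-\xs)\ge0 \text{ for all } x\in X
\end{equation}
when the convex set $X$ is known only through directions that separate points from it. The superiorization approach \cite{cdh} treats $F$ as a perturbation of a method for finding a point of $X$. Nurminski \cite{nur} proposed to keep the relative weight of this perturbation fixed. He adds to $F$ a sharp penalty mapping $P$ with a finite weight $\lambda$ and runs, with restarts, the iteration
\begin{equation}\label{iter}
x^{k+1}=x^k-\theta_kf^k,\qquad f^k\in F_\lambda(x^k)=F(x^k)+\lambda P(x^k).
\end{equation}
His main theorem \cite[Theorem 1]{nur} assumes, among other things, that $F$ is monotone and that for a large $R$ and some $\delta>0$
\begin{equation}\label{hyp}
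f(x-\xs)\ge\delta \quad\text{for all } f\in F_\lambda(x),\quad \|x\|\le R,\quad \|x-\xs\|>\eps .
\end{equation}
It concludes that, for vanishing steps with a divergent sum, some limit point of \eqref{iter} is within $\eps$ of $\xs$. That paper leaves open how to select the good iterates and when to stop, and it closes with the prospect of linear convergence.

The iteration \eqref{iter} cannot be made fast under \eqref{hyp}. The usual distance estimate extends the conclusion to all limit points. But if $\gamma$ denotes the margin in \eqref{hyp} after $f$ is normalized, then every choice of steps needs order $R^2/\gamma^2$ iterations in the worst case (Theorem~\ref{lower}). This margin is small, because normalization divides it by the penalty weight. The related relaxed projection methods of \cite{fuk,dm} assume monotonicity and a Slater point, and the rate obtained in \cite{dm} is sublinear too.

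Logarithmic bounds come from cutting-plane methods. For monotone operators these go back to \cite{luthi}, and an approximate solution is recovered by averaging \cite{nor,rn}. Beyond monotonicity, the best results known to us are those of Anagnostides, Farina, Sandholm and Zhang \cite{afsz} for Lipschitz operators, and of Soleymani, Farina and Jaillet \cite{sfj} for set-valued operators with a resolvent oracle. Both work on a full-dimensional feasible set, under the Minty condition or a weak form of it. At every step they either recognize an approximate solution by a gap test or obtain a correct cut. Low-regret cutting-plane methods \cite{goll,gupta} need no such test. Their bounds assume correct cuts, and robust variants \cite{cai,pps} pay for the total amount of corruption.

Condition \eqref{hyp} offers none of these protections. A cut made within $\eps$ of $\xs$ may remove the solution, any number of such cuts may occur, and nothing signals that one has occurred. An ordinary cutting-plane method therefore visits the $\eps$-neighborhood without noticing, and may then leave it for good. We know of no earlier bound polynomial in the dimension $n$ and in $\log(R/\gamma)$ under \eqref{hyp} alone.

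We prove two such bounds, with the same operator $F_\lambda$ and the same finite $\lambda$. Theorem~\ref{exact} keeps the exact radius $\eps$. It bounds the total number of bad iterates and gives an output that approaches the $\eps$-neighborhood geometrically. Theorem~\ref{fast} gives up a constant factor in the radius and has a nearly optimal number of evaluations. Both supply the selection and stopping rules missing from \cite{nur}. The price is more memory and more work per evaluation than in \eqref{iter}.

Several ingredients are borrowed. The first algorithm weights hypotheses that may abstain, like the specialists of \cite{fssw}, and chooses its move by a fixed-point argument, as in defensive forecasting \cite{vts}. Multiplicative updates of a density were used for corrupted search in \cite{pps}, and centerpoints for nonconvex localization in \cite{hlsw}. The second algorithm aggregates operator values over a small ball. This is Goldstein's idea \cite{gold}, which was combined with cutting planes in \cite{ddlpy}. The lower bound adapts the resisting oracle of \cite{ny}.

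\section{Notations and preliminaries}

Let $E=\R^n$ with $n\ge2$. As in \cite{nur}, we write $xy$ for the inner product, $B$ for the closed Euclidean unit ball, $\rho(x,X)$ for the distance from $x$ to $X$, and $\Pi_X$ for the projection onto a closed convex set $X$. A convex body is a compact convex set with nonempty interior.

\begin{definition}[\cite{nur}]
A mapping $F$ is strongly oriented toward $\xs\in X$ on $X$ if for every $\eps>0$ there is $\delta(\eps)>0$ such that $F(x)(x-\xs)\ge\delta(\eps)$ for all $x\in X$ with $\|x-\xs\|>\eps$.
\end{definition}

If such an $F$ is continuous and $X$ is convex, then $\xs$ is the only solution of \eqref{vi}. Our algorithms see the problem only through the following interface.

\begin{definition}\label{oracle}
An oracle answers each query $x\in E$ with a unit vector $g$, which may depend on earlier queries. Let $0<\gamma\le\eps\le R$. The oracle is $(\eps,\gamma)$-oriented toward $\xs$ if $\|\xs\|+\gamma\le R$ and
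\begin{equation}\label{ori}
g(x-\xs)\ge\gamma\quad\text{whenever } \|x-\xs\|>\eps .
\end{equation}
\end{definition}

Nothing is required of the answers in $\xs+\eps B$. We call a query \emph{reliable} if it lies outside this ball. The answer to a reliable query satisfies
\begin{equation}\label{keep}
g(x-y)\ge0\quad\text{for all } y\in\xs+\gamma B.
\end{equation}

The \emph{oracle of $F_\lambda$} is defined as follows. For $x\in RB$ it takes any $f\in F_\lambda(x)$ and returns $f/\|f\|$, or an arbitrary unit vector if $f=0$. For $x\notin RB$ it returns $x/\|x\|$. A query thus costs at most one evaluation of $F$ and one of $P$. In the setting of \cite[Theorem 1]{nur} we have $\|\xs\|<R$, the values of $F_\lambda$ on $RB$ are bounded by some $C$, and \eqref{hyp} holds. The oracle of $F_\lambda$ is then $(\eps,\gamma)$-oriented with
\[
\gamma=\min\{\delta/C,\ \eps,\ R-\|\xs\|\}.
\]
So our theorems apply under the hypotheses of that theorem.

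We use three classical results.
\begin{itemize}
\item Gr\"unbaum \cite{grun}: every closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume.
\item Rado \cite{rado}: every finite Borel measure $\nu$ on $RB$ has a \emph{centerpoint} $z\in RB$, meaning that every closed half-space containing $z$ has measure at least $\nu(RB)/(n+1)$.
\item Kakutani \cite{kak}: a set-valued mapping of $RB$ into itself with nonempty convex values and closed graph has a fixed point.
\end{itemize}

\section{Sharp penalty mapping}

This section shows that oriented oracles arise from VI problems without monotonicity and without interior points in $X$.

\begin{definition}
Let $s>0$. A set-valued mapping $P$ with nonempty values in $B$ is an $s$-sharp penalty mapping for $X$ if, for all $x\in RB$, $p\in P(x)$ and $y\in X$,
\[
p(x-y)\ge0,\qquad\text{and}\qquad p(x-y)\ge s\ \text{ if } \rho(x,X)>s.
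\]
\end{definition}

This covers the mappings of \cite{nur}. Lemma~1 of that paper takes $s=\eps$, but in general $s$ must be smaller. Let $X=[0,1]\times\{0\}$ and $F(x)=x-(0,1)$, so that $\xs=0$. For $\eps\le1/4$ put $x=(\sqrt\eps/2,\eps/2)$, and let $p$ be the unit vector along $(-\eps,\sqrt\eps)$. Then $\|x\|>\eps$, $\rho(x,X)<\eps$ and $p(x-y)\ge0$ on $X$. Nevertheless, for every $\lambda$,
\[
(F(x)+\lambda p)(x-\xs)=(\eps^2-\eps)/4<0 .
\]
The example also shows that wrong cuts near the solution do occur, however small the sharpness parameter, even for strongly monotone $F$. Part (a) of the next lemma is the corrected statement, and its proof follows the case analysis of \cite{nur}.

\begin{lemma}\label{pen}
Let $X\subset\frac R2B$ be compact and convex. Let $F$ be continuous on $RB$ with modulus of continuity $\omega$ and norm at most $M>0$, and strongly oriented toward $\xs$ on $X$. Let $0<\eps\le R$ and $\delta=\delta(\eps/2)$. The oracle of $F_\lambda$ is $(\eps,\gamma)$-oriented toward $\xs$ in each of the following situations.
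\begin{enumerate}
\item[(a)] $P$ is $s$-sharp, where $s\le\eps/2$ and $Ms+R\omega(s)\le\delta/2$, and
\[
\lambda\ge\frac{2RM}{s},\qquad \gamma=\frac{\min\{\delta,RM\}}{2(M+\lambda)}.
\]
\item[(b)] $F$ is $L$-Lipschitz, there is $\kappa>0$ such that $p(x-y)\ge\kappa\rho(x,X)$ for all $x\in RB$, $p\in P(x)\subset B$ and $y\in X$, and
\[
\lambda\ge\frac{2(M+RL)}{\kappa},\qquad \gamma=\frac{\min\{\delta,M\eps/2\}}{M+\lambda}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In both situations $\gamma\le\eps/2\le R/2$. Hence $\|\xs\|+\gamma\le R$, and \eqref{ori} holds outside $RB$. Let $x\in RB$ with $\|x-\xs\|>\eps$, and let $f=F(x)+\lambda p$ with $p\in P(x)$. Put $y=\Pi_X(x)$ and $r=\|x-y\|$. Since $\|y-\xs\|\le R$,
\begin{equation}\label{near}
F(x)(x-\xs)\ge F(y)(y-\xs)-Mr-R\omega(r).
\end{equation}

\emph{Case A: situation (a) with $r\le s$.} Here $\|y-\xs\|>\eps/2$ and $p(x-\xs)\ge0$, so \eqref{near} gives $f(x-\xs)\ge\delta/2$.

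\emph{Case B: situation (a) with $r>s$.} Here $f(x-\xs)\ge\lambda s-\frac32RM\ge RM/2$.

\emph{Case C: situation (b).} By \eqref{near}, $f(x-\xs)\ge F(y)(y-\xs)+Mr$, and both terms are nonnegative. Either $\|y-\xs\|>\eps/2$ or $r>\eps/2$, so the sum is at least $\min\{\delta,M\eps/2\}$.

It remains to divide by $\|f\|\le M+\lambda$.
\end{proof}

\section{Convergence theory}

We prepare four lemmas. The first serves Algorithm~\ref{alg1}, and the others serve Algorithm~\ref{alg2}.

Read a pair $(y,r)$ in $H=RB\times[0,3R]$ as the hypothesis that $g(x-y)>0$ whenever $\|x-y\|>r$. A query $x$ \emph{tests} this hypothesis if $\|x-y\|>r$. We want a query for which every answer refutes a fixed share of the tested hypotheses. The tested set moves with the query, so this is a fixed-point problem.

\begin{lemma}\label{bal}
Let $w:H\to[0,\infty)$ be bounded and measurable, and for $x,y\in RB$ put $m_x(y)=\int_0^{\|x-y\|}w(y,r)\,dr$. There is a point $x\in RB$, called balanced for $w$, such that for every unit vector $g$
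\begin{equation}\label{baleq}
\int_{\{y\in RB:\ g(x-y)\le0\}}m_x(y)\,dy\ \ge\ \frac1{n+1}\int_{RB}m_x(y)\,dy .
\end{equation}
\end{lemma}

\begin{proof}
For $x,z\in RB$ define
\[
\Phi_g(x,z)=\int_{\{y\in RB:\ gy\ge gz\}}m_x(y)\,dy-\frac1{n+1}\int_{RB}m_x(y)\,dy,
\]
and let $T(x)$ be the set of $z\in RB$ with $\Phi_g(x,z)\ge0$ for all unit $g$. By Rado's theorem $T(x)$ is nonempty. It is convex because $\Phi_g(x,z)$ is a nonincreasing function of $gz$.

The densities $m_x$ are uniformly bounded, and $|m_x(y)-m_{x'}(y)|\le\|x-x'\|\sup w$. Hence each $\Phi_g$ is jointly continuous, and the graph of $T$ is closed. Kakutani's theorem gives $x\in T(x)$, which is \eqref{baleq}.
\end{proof}

For a convex body $K$ with centroid $c$ and a unit vector $g$, put
\[
\core K=c+\frac{K-c}{2n},\qquad K(x,g)=\{y\in K:\ g(x-y)\ge0\}.
\]
The next lemma is a routine form of Gr\"unbaum's inequality for cuts near the centroid.

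\begin{lemma}\label{cut}
If $x\in\core K$, then $K(x,g)$ is a convex body and $\vol K(x,g)\le e^{-1/6}\vol K$.
\end{lemma}

\begin{proof}
Write $x=(1-t)c+tv$ with $t=1/(2n)$ and $v\in K$. The point $x$ is interior to $K$, so $K(x,g)$ is a convex body. The subset $(1-t)K+tv$ of $K$ has centroid $x$ and volume $(1-t)^n\vol K\ge\frac12\vol K$. The cut removes at least the fraction $1/e$ of this subset, and $1-1/(2e)\le e^{-1/6}$.
\end{proof}

We shall use the freedom to query anywhere in the core to keep two cutting-plane processes apart. Then at least one of them makes only reliable queries. Put
\[
\varphi(x)=\rho(x,\Z^n)^2,\qquad \eta=\frac1{4(n+1)^2},\qquad h=\frac{6\sqrt n\,\eps}{\eta},
\]
\[
A_j=\{x\in E:\ \varphi(x/h)\in\eta(\Z+j/2)\},\qquad j=1,2.
\]

\begin{lemma}\label{sets}
The distance between $A_1$ and $A_2$ is at least $3\eps$. Every segment whose endpoints differ by at least $h$ in some coordinate meets both sets.
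\end{lemma}

\begin{proof}
The function $\rho(\cdot,\Z^n)$ is $1$-Lipschitz and at most $\sqrt n/2$, so $\varphi$ is $\sqrt n$-Lipschitz. For $x\in A_1$ and $x'\in A_2$ this gives $\eta/2\le\sqrt n\,\|x-x'\|/h$, that is, $\|x-x'\|\ge3\eps$.

After dividing the segment by $h$ and shortening it, we may write it as $a+tv$ with $t\in[0,1]$ and $\max_i|v_i|=1$. Each nonconstant coordinate lies in $\Z+\frac12$ for at most one $t\in(0,1)$. These values of $t$ split the segment into at most $n+1$ pieces. The longest piece $[u,u']$ has length at least $1/(n+1)$, and on it $\varphi(x)=\|x-z\|^2$ for a single $z\in\Z^n$. Therefore
\[
\frac{\varphi(u)+\varphi(u')}2-\varphi\Big(\frac{u+u'}2\Big)=\frac{\|u-u'\|^2}4\ge\eta .
\]
So $\varphi([u,u'])$ is a closed interval of length at least $\eta$, and it meets $\eta(\Z+j/2)$ for both $j$.
\end{proof}

The last lemma raises the margin from $\gamma$ to any $\theta$ at logarithmic cost, while enlarging the unreliable ball only by $\theta$.

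\begin{lemma}\label{deep}
Let the oracle be $(\eps,\gamma)$-oriented toward $\xs$. Given $x\in E$ and $0<\theta\le R$, one can compute with at most $1+6n\ln(2R/\gamma)$ queries a vector $d=d(x,\theta)\in B$ such that
\[
d(x-\xs)\ge\theta\quad\text{if } \|x-\xs\|>\eps+\theta .
\]
\end{lemma}

\begin{proof}
Put $\sigma=\min\{\gamma,\theta\}$ and start with $K=x+\theta B$. As long as $\vol K\ge\vol(\frac\sigma2B)$, query the centroid $u^i$ of $K$, receive $g^i$, and replace $K$ by $K(u^i,g^i)$. By Lemma~\ref{cut} this takes at most $1+6n\ln(2\theta/\sigma)$ queries, and $\theta/\sigma\le R/\gamma$. Form the polyhedron
\[
Q=\{y\in E:\ g^i(u^i-y)\ge\sigma\ \text{for all } i\}.
\]

We claim that $Q$ does not meet $x+\theta B$. Suppose that $y$ belongs to both. The ball with center $y+\frac\sigma{2\theta}(x-y)$ and radius $\sigma/2$ lies in $x+\theta B$ and in $y+\sigma B$. It therefore survives every cut, which contradicts the final volume of $K$.

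Set $d=0$ if $Q$ is empty, and $d=(x-\Pi_Q(x))/\rho(x,Q)$ otherwise. If $\|x-\xs\|>\eps+\theta$, then all the queries are reliable, since they lie in $x+\theta B$. Thus $\xs\in Q$, and the projection inequality gives $d(x-\xs)\ge\rho(x,Q)>\theta$.
\end{proof}

\section{Algorithms}

The first algorithm deletes the hypotheses that fail a test and rewards those that pass. It needs neither $\eps$ nor $\gamma$.

\begin{center}
\begin{algorithm}[H]
\KwData{The oracle and the radius $R$.}
\KwResult{Iterates $x^k$ and outputs $z^k$.}
{\bf Initialization:} $w_0=1$ on $H$\;
\For{$k=0,1,\dots$}{
Choose $x^k$ balanced for $w_k$, query it and receive $g^k$\;
Put
\[
w_{k+1}(y,r)=w_k(y,r)\cdot
\begin{cases}
1,&\|x^k-y\|\le r,\\
1+\frac1n,&\|x^k-y\|>r,\ g^k(x^k-y)>0,\\
0,&\text{otherwise};
\end{cases}
\]
Let $z^{k+1}$ be a centerpoint of $x^0,\dots,x^k$, counted with multiplicity\;
}
\caption{Balanced queries.}\label{alg1}
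\end{algorithm}
\end{center}

If $\eps$ and $\gamma$ are known, one can also form the compact set of candidates consistent with the first $k$ answers,
\[
S_k=\{y\in(R-\gamma)B:\ \text{for each } i<k,\ \|x^i-y\|\le\eps \text{ or } g^i(x^i-y)\ge\gamma\}.
\]
Let $\bar x^k$ be the center of the smallest ball containing $S_k$.

\begin{theorem}\label{exact}
Let the oracle be $(\eps,\gamma)$-oriented toward $\xs$. Then Algorithm~\ref{alg1} has the following properties.
\begin{enumerate}
\item[(a)] For every $\sigma\in(0,\gamma]$,
\[
\#\{k\ge0:\ \|x^k-\xs\|>\eps+3\sigma\}\le(n+1)^2\ln\frac{2R}\sigma .
\]
In particular, all limit points of $\{x^k\}$ lie in $\xs+\eps B$.
\item[(b)] For every $k>(n+1)^3\ln(2R/\gamma)$,
\[
\|z^k-\xs\|\le\eps+6R\exp\big(-k/(n+1)^3\big).
\]
\item[(c)] The points $\bar x^k$ satisfy the same bound as $z^k$, and the whole sequence $\{\bar x^k\}$ converges to a point of $\xs+\eps B$.
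\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each $w_k$ is bounded and measurable, so Lemma~\ref{bal} applies at every step. Let $a$ be the $w_k$-mass of the hypotheses tested by $x^k$. By \eqref{baleq}, those that pass the test have mass at most $an/(n+1)$, and hence at most $a$ after the update. Untested hypotheses keep their weight. Consequently, for all $k$,
\begin{equation}\label{mass}
\int_Hw_k\le\int_Hw_0=3R^{n+1}\vol B .
\end{equation}

Consider the set
\[
U=\{(y,r):\ \|y-\xs\|<\sigma,\ \ \eps+\sigma\le r\le\eps+2\sigma\}.
\]
It lies in $H$ and has measure $\sigma^{n+1}\vol B$. If $x^i$ tests some $(y,r)\in U$, then $\|x^i-\xs\|>r-\sigma\ge\eps$. The query is reliable, and so $g^i(x^i-y)>\gamma-\sigma\ge0$. Thus no hypothesis in $U$ ever loses weight.

On the other hand, if $\|x^i-\xs\|>\eps+3\sigma$, then $x^i$ tests every hypothesis in $U$. If this happens for $m$ indices $i<k$, then $w_k\ge(1+1/n)^m$ on $U$. By \eqref{mass},
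\[
(1+1/n)^m\le3(R/\sigma)^{n+1}\le(2R/\sigma)^{n+1}.
\]
Since $\ln(1+1/n)\ge1/(n+1)$ and $k$ is arbitrary, (a) follows.

(b) Let $\sigma\in(0,\gamma]$ and suppose that $z^k$ lies outside $\xs+(\eps+3\sigma)B$. Some closed half-space contains $z^k$ and misses this ball. It contains at least $k/(n+1)$ of the points $x^0,\dots,x^{k-1}$, so (a) gives $k\le(n+1)^3\ln(2R/\sigma)$. Therefore $\|z^k-\xs\|\le\eps+3\sigma$ whenever
\[
2R\exp\big(-k/(n+1)^3\big)<\sigma\le\gamma .
\]
This interval is nonempty for the stated $k$. Let $\sigma$ tend to its left end.

(c) The proof of the bound on $z^k$ used only the first $k$ answers, and about $\xs$ it used only that $\xs\in S_k$. So the bound holds with any point of $S_k$ in place of $\xs$. The radius $r_k$ of the smallest ball containing $S_k$ is therefore at most the right side in (b), and $\|\bar x^k-\xs\|\le r_k$.

Let $l>k$, so that $S_l\subset S_k$. The center $\bar x^l$ lies in the convex hull of the points of $S_l$ at distance $r_l$ from it. One of these points, say $y$, thus satisfies $(\bar x^k-\bar x^l)(y-\bar x^l)\le0$. Then
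\[
r_k^2\ge\|\bar x^k-y\|^2\ge\|\bar x^k-\bar x^l\|^2+r_l^2 .
\]
The radii are nonincreasing and hence converge, so $\{\bar x^k\}$ is a Cauchy sequence. Its limit lies in $\xs+\eps B$ by the bound just proved.
\end{proof}

Theorem~\ref{exact} counts queries only, and we do not know how to compute a balanced point efficiently. The second algorithm works with convex sets and needs fewer queries for accuracy of order $\eps$. Its first stage runs two separated cutting-plane processes and locates $\xs$ within $O(n^4\eps)$. Its second stage has the form \eqref{iter}, with the directions of Lemma~\ref{deep}.

\begin{center}
\begin{algorithm}[H]
\KwData{The oracle, the numbers $R,\eps,\gamma$, and a tolerance $\tau>0$.}
\KwResult{A point within $\eps+\tau$ of $\xs$.}
{\bf Initialization:} $D=2n^{3/2}h$, $R_0=\min\{R,5D\}$, $x^0=0$, $k=0$\;
Put $K_1=K_2=RB$ and call both active; $c_j$ is the current centroid of $K_j$\;
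{\bf Stage 1} (skipped if $R\le5D$)\;
\While{true}{
\uIf{an active $K_j$ has width $>2nh$ along a coordinate axis}{
Query a point $x\in A_j\cap\core K_j$ and receive $g$\;
Replace $K_j$ by $K_j(x,g)$\;}
\uElseIf{both bodies are active and $\|c_1-c_2\|>4D$}{
Query $x=(c_1+c_2)/2$ and receive $g$\;
Choose $j$ with $g(x-c_j)\le0$ and replace $K_j$ by $K_j(c_j,g)$\;}
\Else{Let $x^0$ be the centroid of an active body and go to Stage 2\;}
Deactivate $K_j$ if $\vol K_j<\vol(\gamma B)$\;
}
{\bf Stage 2}\;
\While{$R_k>\eps+\tau$}{
$\theta_k=(R_k-\eps)/3$\;
$x^{k+1}=x^k-\theta_k\,d(x^k,\theta_k)$, \ $R_{k+1}=(R_k^2-\theta_k^2)^{1/2}$, \ $k\leftarrow k+1$\;
}
{\bf Return} $x^k$.
\caption{Separated cuts followed by aggregated steps.}\label{alg2}
\end{algorithm}
\end{center}

\begin{theorem}\label{fast}
Let the oracle be $(\eps,\gamma)$-oriented toward $\xs$. Algorithm~\ref{alg2} returns a point of $\xs+(\eps+\tau)B$ after
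\[
O\Big(n\Big(\log n+\frac\eps\tau\Big)\log\frac{2R}\gamma\Big)
\]
queries, where the implied constant is absolute.
\end{theorem}

\begin{proof}
We begin with Stage 1. In its first branch $\core K_j$ has width greater than $h$ along an axis, so it meets $A_j$ by Lemma~\ref{sets}. In its second branch a suitable $j$ exists because $g(x-c_1)+g(x-c_2)=0$. Outside the first branch every active body has diameter at most $2nh\sqrt n=D=48n^2(n+1)^2\eps$.

By Lemma~\ref{sets} there is an index $i\in\{1,2\}$ with $\rho(\xs,A_i)>\eps$. We claim that throughout the stage
\begin{equation}\label{inv}
\xs+\gamma B\subset K_i ,
\end{equation}
so that $K_i$ stays active. This holds at the start. If the first branch cuts $K_i$, then the query lies in $A_i$ and is reliable, and \eqref{keep} preserves \eqref{inv}. In the second branch
\[
\|x-\xs\|\ge\|x-c_i\|-\|c_i-\xs\|>2D-D>\eps,
\]
so this query is reliable too. If $K_i$ is the body being cut, then $g(c_i-y)\ge g(x-y)\ge0$ for all $y\in\xs+\gamma B$. This proves \eqref{inv}.

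By Lemma~\ref{cut}, each query multiplies the volume of an active body by at most $e^{-1/6}$. Stage 1 therefore ends after at most $2+12n\ln(R/\gamma)$ queries. At that moment $\|c_i-\xs\|\le D$ and $\|x^0-c_i\|\le4D$. Hence $\|x^0-\xs\|\le R_0$, which also holds if the stage is skipped.

In Stage 2 we show by induction that $\|x^k-\xs\|\le R_k$. If $\|x^k-\xs\|>\eps+\theta_k$, then Lemma~\ref{deep} gives
\[
\|x^{k+1}-\xs\|^2\le R_k^2-2\theta_k^2+\theta_k^2=R_{k+1}^2 .
\]
Otherwise the direction may be wrong, but the step is short:
\[
\|x^{k+1}-\xs\|\le\eps+2\theta_k=R_k-\theta_k\le R_{k+1}.
\]
So the returned point has the stated accuracy.

To count the steps, put $\Delta_k=R_k-\eps$. For every step performed, $R_k-\theta_k\le R_{k+1}\le R_k-\theta_k^2/(2R_k)$, and so
\[
0<\Delta_{k+1}\le\Delta_k-\frac{\Delta_k^2}{18(\eps+\Delta_k)} .
\]
While $\Delta_k>\eps$ this gives $\Delta_{k+1}\le(1-\frac1{36})\Delta_k$. Afterwards it gives $1/\Delta_{k+1}\ge1/\Delta_k+1/(36\eps)$. Thus there are at most $2+36\ln(R_0/\eps)+36\eps/\tau$ steps. Each takes at most $1+6n\ln(2R/\gamma)$ queries, and $R_0/\eps\le240n^2(n+1)^2$. The bound follows.
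\end{proof}

Centroids of general bodies can be avoided. If $K$ is an ellipsoid and $x\in\core K$, the shallow-cut formula \cite[Section 3.3]{gls} gives in $O(n^2)$ operations an ellipsoid that contains $K(x,g)$ and has volume at most $e^{-1/(20n)}\vol K$. Use it in place of $K(x,g)$. In Lemma~\ref{deep}, if the center $u$ leaves $x+\theta B$, cut through $u$ with the normal $u-x$ and make no query; this removes no point of $x+\theta B$. The proofs are otherwise unchanged, and the number of cuts grows by a factor $O(n)$.

In this variant the coordinate widths and a long chord are read from the matrix of the ellipsoid. A point of $A_j$ on the chord is found by sorting at most $n$ breakpoints and solving a quadratic equation. Each cut therefore costs $O(n^2)$ real operations, counting square roots and integer parts. The only other work is one projection onto an explicit polyhedron for each step of Stage 2.

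We now return to the VI problem.

\begin{corollary}
\begin{enumerate}
\item[(a)] In situation (a) of Lemma~\ref{pen}, with $\lambda=2RM/s$ and $\tau=\eps$, Algorithm~\ref{alg2} finds a point within $2\eps$ of the solution of \eqref{vi} after
\[
O\Big(n\log n\,\log\frac{R^2M}{s\min\{\delta,RM\}}\Big)
\]
evaluations of $F$ and $P$.
\item[(b)] In situation (b), with one fixed $\lambda$, the whole sequence $\{x^k\}$ of Algorithm~\ref{alg1} converges to the exact solution. If $\delta(\eps)\ge c\eps^a$ on $(0,R]$ for some $a,c>0$, then $z^k\to\xs$ at a geometric rate.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) we have $M\le\lambda/4$, so $R/\gamma\le5R^2M/(s\min\{\delta,RM\})$, and Theorem~\ref{fast} applies. In (b) the same oracle is $(\eps,\gamma(\eps))$-oriented for every $\eps\in(0,R]$, and Algorithm~\ref{alg1} does not depend on $\eps$. Theorem~\ref{exact}(a) then gives $x^k\to\xs$. Under the growth condition, $\gamma(\eps)\ge c'\eps^{\max\{a,1\}}$ for some $c'>0$. By Theorem~\ref{exact}(b), $\|z^k-\xs\|\le4\eps$ for all $k>(n+1)^3\ln(2R/\gamma(\eps))$, which is a geometric rate.
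\end{proof}

Finally we compare these bounds with the best possible ones, and with the iteration \eqref{iter}.

\begin{theorem}\label{lower}
Let $0<\gamma\le\eps\le R$.
\begin{enumerate}
\item[(a)] Let $R\ge16n\gamma$. Suppose that a deterministic algorithm returns a point at distance less than $R/2$ from $\xs$ whenever the oracle is $(\eps,\gamma)$-oriented toward $\xs$. Then for some such oracle it makes more than $\frac12(n-1)\log_2(R/\gamma)$ queries.
\item[(b)] There is an $(\eps,\gamma)$-oriented oracle for which the iteration $x^{k+1}=x^k-\theta_kg^k$, with any steps and any restarts at $x^0$, needs at least $(\|x^0-\xs\|^2-4\eps^2)/\gamma^2$ steps to enter $\xs+2\eps B$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $a=R/(2\sqrt n)$ and $t=\lfloor\log_2(a/\gamma)\rfloor$. Since $a/\gamma\ge2\sqrt{R/\gamma}$, we have $t\ge\frac12\log_2(R/\gamma)$. The oracle maintains a box, initially $[-a,a]^{n-1}$, and cycles through its coordinates. Let $i$ be the current coordinate and $x$ the query. If $x_i$ is at least the midpoint of the $i$-th side, the oracle answers with the coordinate vector $e_i$ and keeps the lower half of the box. Otherwise it answers $-e_i$ and keeps the upper half.

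Suppose that the algorithm stops after at most $(n-1)t$ queries. All sides of the box then have length at least $2\gamma$. Let $z$ be its center. Every answer satisfies $g(x-\xs)\ge\gamma$ for both points $\xs=(z,\pm R/2)$, and both satisfy $\|\xs\|+\gamma\le R$. The output is at distance at least $R/2$ from one of them, a contradiction. For either point, answering all later queries $x\ne\xs$ by $(x-\xs)/\|x-\xs\|$ completes an $(\eps,\gamma)$-oriented oracle.

(b) Take $\xs=0$. For $\|x\|>\eps$ answer with a unit vector $g$ such that $gx=\gamma$, which exists because $n\ge2$. Then $\|x-\theta g\|^2=\|x\|^2-2\theta\gamma+\theta^2\ge\|x\|^2-\gamma^2$ for every $\theta$. Hence $\|x^k\|^2\ge\|x^0\|^2-k\gamma^2$ up to and including the first entry into $2\eps B$.
\end{proof}

For $\tau=\eps<R/4$ and $R\ge16n\gamma$, the bound of Theorem~\ref{fast} is thus optimal among deterministic algorithms up to a factor $O(\log n)$.

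\section*{Conclusions}

Orientation of the penalized operator outside a neighborhood of the solution is enough for logarithmic complexity. Under this single hypothesis, the existence of one good limit point is replaced by a finite bound on all bad iterates, a convergent output that approaches the neighborhood geometrically, and a stopping rule with a nearly optimal number of evaluations. The penalty weight stays finite and unchanged throughout.

Three questions remain open. We do not know whether the factor $\log n$ in Theorem~\ref{fast} is needed, or what the best powers of $n$ in Theorem~\ref{exact} are. Nor do we know whether the accuracy $\eps+\tau$ can be reached with arithmetic work polynomial in $n$, $\log(R/\gamma)$ and $\log(R/\tau)$. Algorithm~\ref{alg1} achieves this for queries only, while the ellipsoid form of Algorithm~\ref{alg2} has a cost linear in $\eps/\tau$.

\end{document}
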